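# Equilibrium Transition Beyond the Line: A Trichotomy for Network Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Wang, Wei and Zhang studied the minimum reward needed to move a provider and $k$ customers from one Nash equilibrium to another. They solved the problem in polynomial time when the strategies are locations on a line and the customers' payoffs are single-peaked, and they asked about general graphs. We determine how far their result extends when the edge lengths and the customers' common payoff function are part of the input, written in binary. Fix a connected graph $H$ and let the network be a subdivision of $H$. If $H$ is a tree, the problem is solvable in polynomial time. If $H$ is a cactus with a cycle, it is NP-hard and has a fully polynomial-time approximation scheme (FPTAS). For every other $H$, it has a polynomial-time approximation scheme (PTAS), but no FPTAS unless P = NP. Without a fixed shape, approximation within an exponential factor is NP-hard, already on the networks $K_{4,n}$.

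## 1 Introduction

Best-responding players can remain at an undesirable equilibrium indefinitely. Huang et al. (2024) introduced a mediator who pays them, round by round, to move to a better one. They proved that minimizing the total payment is NP-hard for general payoff matrices. They also found a tractable location game. A provider wants to minimize its total distance to $k$ customers, each customer wants to be close to the provider, and all locations lie on a line. Their conclusion asks for algorithms when the locations lie on a graph.

Consider a town that wants to relocate a market. On a single street, the market agrees to move only when half of its customers have reached the new site. With a ring road, the town can send customers part of the way around in both directions. The market may then move to a site where no customer stands. We show that exploiting this option optimally is hard, and that the way the cycles of the network overlap determines how hard.

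### 1.1 Our contribution

A network has *shape* $H$ if its graph is a subdivision of $H$, with arbitrary positive edge lengths. The line is the shape with one edge. A *cactus* is a connected graph in which every block is an edge or a cycle. As in the original model, the customers' payoff is an arbitrary decreasing function of distance and is part of the input. Lengths and payoffs are written in binary, and $k$ in unary.

**Theorem 1.** *Fix a connected graph $H$ with at least one edge, and consider the minimum-cost transition problem on networks of shape $H$.*

1. *If $H$ is a tree, the problem is solvable in polynomial time.*
2. *If $H$ is a cactus but not a tree, the problem is NP-hard and has an FPTAS.*
3. *If $H$ is not a cactus, the problem has a PTAS, and it has no FPTAS unless P = NP.*

Theorem 1 combines Corollary 1 with Theorems 5, 6 and 7. These results and the underlying reductions give somewhat more:

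- Adding one edge to a line can make the problem NP-hard. Adding two can rule out an FPTAS, unless P = NP.
- The algorithms in parts 1 and 2 work on all trees and all cacti, respectively, with the shape part of the input.
- The PTAS does not extend to all networks of treewidth four, unless P = NP. On $K_{4,n}$, approximation within any factor $2^{\mathrm{poly}(n+k)}$ is NP-hard (Theorem 4).

### 1.2 Related Work

The closest work is Huang et al. (2024), which follows the study of implementation by payments of Monderer and Tennenholtz (2004). We use their reduction to shortest paths (Lemma 1), and our tree algorithm is a simple extension of their line result. Their hardness proofs write an instance directly into the payoff matrices, so they do not apply to payoffs that come from a metric. Their approximation guarantee is additive, while ours are multiplicative.

A single step of a transition resembles an inverse median problem. Burkard, Pleschiutschnig and Zhang (2008) make a vertex of a cycle a median by changing vertex weights continuously, which is a linear program. Baroughi Bonab, Burkard and Alizadeh (2010) move weighted points in rectilinear space, and obtain NP-hardness and an FPTAS. In our problem the customers are identical and indivisible, the provider can also be paid, and a lower bound must handle transitions with many steps.

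We borrow several standard ideas. Two opposing inequalities rule out an FPTAS for two-dimensional knapsack (Magazine and Chern 1984), and Theorem 3 realizes such a pair with distances. The cost scaling in our FPTAS follows Ibarra and Kim (1975). Enumeration of rounded monotone sequences, used in our PTAS, is familiar from ordered optimization (Chakrabarty and Swamy 2019). Paths with nonnegative prefix sums arise in energy games (Forster, Skarlatos and de Vos 2023). Our cycle subroutine constrains prefix and suffix sums together.

## 2 Preliminary

A *network* is a connected graph with vertex set $V$ and positive rational edge lengths. Its shortest-path metric is $d$. The row player (the provider) and the $k$ column players (the customers) each choose a vertex. A *profile* $X$ is the multiset of the customers' choices. Write $x_+=\max\{x,0\}$ and
$$S_X(v)=\sum_{c\in X}d(v,c).$$

A provider at $v$ receives $-S_X(v)$, and a minimizer of $S_X$ is a *median* of $X$. A customer at $c$ receives $-f(d(v,c))$, where $f$ is strictly increasing and $f(0)=0$. The equilibria are exactly the states in which all players share one vertex.

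The reward that makes the customers answer a provider at $a$ with $X$, and the reward that makes the provider answer $X$ with $b$, are
$$T_a(X)=\sum_{c\in X}f(d(a,c)),\qquad T_X(b)=S_X(b)-\min_{v\in V}S_X(v).$$
Players move simultaneously, so a round from $(a,X)$ to $(a',X')$ costs $T_a(X')+T_X(a')$. A *transformation path* is a sequence of rounds.

**Problem 1:** NETWORK TRANSITION.
**Input:** A network, the rational values of $f$ on its distances, $k$ in unary, and distinct vertices $s,t$.
**Output:** A transformation path of minimum cost OPT from the equilibrium at $s$ to the equilibrium at $t$.

A *step* $a\to X\to b$ costs $T_a(X)+T_X(b)$. Let $\omega(a,b)$ be the least cost of a step from $a$ to $b$. A *route* is a chain of steps from $s$ to $t$. Costs are nonnegative, so some cheapest route repeats no provider location.

**Lemma 1** (Huang et al. 2024, Corollary 2). *OPT is twice the minimum cost of a route. Every route can be converted efficiently into a transformation path of twice its cost.*

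*Proof.* A transformation path splits into two sequences that alternate between provider locations and profiles, and their costs add up to its cost. Both endpoints are equilibria, so each sequence extends to a route for free.

Conversely, take a route $s\to X_1\to a_1\to X_2\to\cdots\to t$. From the initial equilibrium, visit $(s,X_1),(a_1,X_1),(a_1,X_2),\dots$, and finish at the target equilibrium. Each reward of the route is paid twice. ∎

Thus an exact or $(1+\varepsilon)$-approximate algorithm for single steps, followed by a shortest-path computation, gives the same guarantee for Problem 1.

**Lemma 2.** *(a) Moving a customer along a shortest path towards $b$ does not increase $T_X(b)$.*

*(b) In computing $\omega(a,b)$, the network may be restricted to the blocks whose edges are used by a simple $a$–$b$ path.*

*Proof.* If $c'$ lies on a shortest $c$–$b$ path, the triangle inequality gives $d(b,c')-d(v,c')\le d(b,c)-d(v,c)$ for all $v$. This proves (a).

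Each vertex outside the blocks in (b) reaches their union through a single cut vertex. Moving a customer to that cut vertex brings it closer to $a$ and, by (a), does not increase $T_X(b)$. Once all customers lie in the union, so does every median. ∎

## 3 Complexity Results

All our reductions start from the following NP-complete problem (Garey and Johnson 1979, SP12).

**Problem 2:** EQUAL PARTITION.
**Input:** Positive integers $\alpha_1,\dots,\alpha_q$ with even sum $2A$, where $q\ge4$ is even.
**Output:** YES if some $q/2$ of them sum to $A$, and NO otherwise.

Several customers can choose the same vertex, so we need an encoding that tolerates repetition. Put
$$h=q+2,\quad Q=2qA+1,\quad M=4hQ^{q+1},\quad B=3q^2+q/2,\quad E=A+\sum_{j=1}^qQ^j.$$
Let $e_{2j-1}=Q^j$ and $e_{2j}=Q^j+\alpha_j$ for $1\le j\le q$, and define
$$w_i=(2q+i)M+e_i\quad(1\le i\le 2q),\qquad W=BM+E.$$
Then $e_i,E<Q^{q+1}$ and $w_1<\dots<w_{2q}<(4q+1)M<W$.

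**Lemma 3.** *In a YES instance, some $q$ distinct numbers $w_i$ sum to $W$. Conversely, if integers $n_i\ge0$ and $\mu\ge1$ satisfy $\sum n_i\le q$ and $\sum n_iw_i=\mu W$, the instance is a YES instance.*

*Proof.* For the first claim, take $w_{2j}$ if $\alpha_j$ is selected and $w_{2j-1}$ otherwise.

For the second, $\sum n_iw_i<q(4q+1)M<2W$, so $\mu=1$. Division by $M$ with remainder gives $\sum n_ie_i=E$ and $\sum n_i(2q+i)=B$. The first equation has no carries in base $Q$. Hence $n_{2j-1}+n_{2j}=1$ for all $j$, and $\sum n_{2j}\alpha_j=A$. The second equation now gives $\sum n_{2j}=q/2$. ∎

### 3.1 Two-sided networks

In Sections 3.1–3.3 we set $k=2h$, $\Lambda=W+1$ and $\Gamma=\Lambda M$. Note that $\Gamma/k=2\Lambda Q^{q+1}$.

A *two-sided network* consists of an upper and a lower $s$–$t$ path, each of integer length $L$ and each with an inner vertex. The *position* $x_v$ of an inner vertex is its distance from $t$ if it is upper, and its distance from $s$ if it is lower. Positions are distinct integers in $(0,L/2)$. We specify the positions and let $L$ be twice the largest one, plus one. We also put $x_s=0$.

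We allow one optional *bypass*. It is a path of length $L-1$ from an upper vertex of position $1$ to $s$, with a single inner vertex $z$. The vertex $z$ counts as upper, and its position must exceed all other upper positions.

Every vertex satisfies $d(s,v)+d(v,t)=L$. Two inner vertices $u,v$ are at distance $L-|x_u-x_v|$ if they are on opposite sides, and $|x_u-x_v|$ if they are on the same side. The only exception is
$$d(z,u)=|x_z-x_u|+2(x_u-1)\qquad\text{for upper }u\ne z.$$

A profile is *balanced* if it has $h$ upper and $h$ lower customers. For such a profile, write
$$\langle F(c)\rangle=\sum_{\text{lower }c\in X}F(c)-\sum_{\text{upper }c\in X}F(c).$$
Constants vanish under $\langle\cdot\rangle$. Define
$$\operatorname{Pre}(x)=-\langle(x-x_c)_+\rangle,\qquad \operatorname{Suf}(x)=\langle(x_c-x)_+\rangle.$$
Substituting the distances gives the *slack* of each vertex $v\ne t$:
$$\frac{S_X(v)-S_X(t)}2=\begin{cases}\operatorname{Suf}(x_v)&v\text{ lower or }v=s,\\ \operatorname{Pre}(x_v)+\beta(v)&v\text{ upper.}\end{cases}\tag{1}$$
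Without a bypass, $\beta=0$. With a bypass, $\beta(z)$ is the sum of $x_c-1$ over the upper customers not at $z$. For upper $u\ne z$, $\beta(u)$ is $x_u-1$ times the number of customers at $z$. The vertex $t$ is a median exactly when all slacks are nonnegative.

A *price* $\varphi$ assigns to each inner vertex an integer in $[0,\Phi]$, where $\Phi\ge1$, and is nondecreasing in position. A profile is *profitable* if it is balanced, has $t$ as a median, and satisfies $\langle\varphi(c)\rangle<0$. The next lemma reduces the analysis of all transformation paths to that of a single profile.

**Lemma 4.** *Let $\eta=1/(k(k+1)\Phi)$. Given a two-sided network and a price, one can compute in polynomial time a strictly increasing $f$ with the following property. If a profitable profile exists, then $\mathrm{OPT}\le2-\eta$. Otherwise $\mathrm{OPT}\ge2$.*

*Proof.* Put $\psi(0)=-\Phi$ and $\psi(L)=\Phi$. For each inner vertex put $\psi(x_v)=\varphi(v)-\Phi$ and $\psi(L-x_v)=\Phi-\varphi(v)$. Interpolate linearly. Then $\psi$ is nondecreasing and $\psi(L-x)=-\psi(x)$. Define $f(0)=0$, $f(L)=1$, and
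$$f(x)=\frac1k+\eta\Big(\psi(x)+\frac{x}{2kL}\Big)\qquad(0<x<L).$$
For $0<x<L$ we have
$$\frac1{k+1}<f(x)<1,\qquad f(x)+f(L-x)>\frac1h.\tag{2}$$
In particular $f$ is strictly increasing. Every balanced profile satisfies
$$T_s(X)=1+\eta(\langle\varphi(c)\rangle+\xi)\quad\text{for some }0<\xi<\tfrac12.\tag{3}$$
A profitable profile therefore gives a one-step route of cost at most $1-\eta/2$.

Conversely, suppose $\mathrm{OPT}<2$. Take a route of cost less than $1$ that repeats no provider location. Rewards to the provider are integers, so they are all zero.

In a step $a\to X\to b$, call a customer *displaced* if it is not at $a$. By (2), the whole route displaces at most $k$ customers. A customer at $a$ contributes $d(a,b)$ to $S_X(b)-S_X(a)$, and any other contributes at least $-d(a,b)$. Since $b$ is a median, each step displaces at least $h$ customers. If it displaces exactly $h$, each of them is at distance at least $d(a,b)$ from $a$.

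The route thus has at most two steps. Two steps through a vertex $v$ would cost at least $h\,[f(d(s,v))+f(d(v,t))]>1$, by (2). So the route is a single step $s\to X\to t$. No customer is at $t$, because $f(L)=1$.

Let $k_u,k_l,k_s$ count the upper customers, the lower customers and those at $s$. The upper neighbor of $t$ lies on shortest paths from $t$ to $s$ and to every upper vertex. As $t$ is a median, $k_u+k_s\le k_l$. The lower neighbor likewise gives $k_l+k_s\le k_u$. Hence $X$ is balanced, and by (3) it is profitable. ∎

In both constructions, each inner vertex will have an integer *level* $\ell_v\ge0$ with
$$0\le x_v-\Gamma\ell_v<\Gamma/k.\tag{4}$$
Put $\ell_s=0$ and $D(j)=\langle(\ell_c-j)_+\rangle$. By (4), $\operatorname{Suf}(x_v)$ differs from $\Gamma D(\ell_v)$ by less than $\Gamma$. Similarly, $\operatorname{Pre}(x_v)$ differs by less than $\Gamma$ from $-\Gamma\langle(\ell_v-\ell_c)_+\rangle=\Gamma(D(0)-D(\ell_v))$. Integrality gives
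$$\operatorname{Suf}(x_v)\ge0\Rightarrow D(\ell_v)\ge0,\qquad \operatorname{Pre}(x_v)\ge0\Rightarrow D(\ell_v)\le D(0).\tag{5}$$
Finally, let $\nu_j$ be the number of lower customers minus the number of upper customers at level $j$. Then
$$\nu_j=D(j-1)-2D(j)+D(j+1)\quad(j\ge1),\qquad \nu_0=D(1)-D(0).\tag{6}$$

### 3.2 When the network is a cycle

**Theorem 2.** *NETWORK TRANSITION is NP-hard on cycles.*

*Proof.* Use no bypass. For $0\le i\le2q+1$, create an upper vertex $u_i$ and a lower vertex $v_i$ of level $i+1$. Let $P=k^2W$. Each of the two vertices has position $(i+1)\Gamma$ and price $(i+1)P$, increased by the following offsets.

| Index | Position of $u_i$ | Position of $v_i$ | Price of $u_i$ | Price of $v_i$ |
|---|---|---|---|---|
| $i=0$ | $0$ | $W$ | $0$ | $hW-1$ |
| $1\le i\le 2q$ | $w_i$ | $0$ | $2hw_i$ | $0$ |
| $i=2q+1$ | $0$ | $W$ | $0$ | $hW$ |

Condition (4) holds. Price offsets are at most $kW$, so the price is nondecreasing in position. All numbers have polynomial bit length.

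**Reduction correctness.** Let $X$ be profitable. Each of the levels $1,\dots,2q+2$ contains a vertex on each side. So (1) and (5) give $0\le D(j)\le D(0)$ for all integers $j\ge0$. Also $0>\langle\varphi(c)\rangle\ge PD(0)-k^2W$, which forces $D(0)=0$. By (6), the vertices $u_i$ and $v_i$ hold the same number $n_i$ of customers.

Now consider any balanced profile of this paired form, and put $\sigma=\sum_{i=1}^{2q}n_iw_i$. For $1\le i\le 2q$, the slacks of $u_i$ and $v_i$ are
$$n_0W-\sum_{j=1}^{i}n_jw_j\qquad\text{and}\qquad n_{2q+1}W-\sum_{j=i}^{2q}n_jw_j.$$
The slacks of $u_0$ and $v_{2q+1}$ are zero. The slack of $u_{2q+1}$ is $n_0W-\sigma$, and those of $v_0$ and $s$ are at least $n_{2q+1}W-\sigma$. Hence $t$ is a median exactly when both parentheses in
$$\langle\varphi(c)\rangle=h(n_0W-\sigma)+h(n_{2q+1}W-\sigma)-n_0$$
are nonnegative.

Since $n_0\le h$, the profile is profitable exactly when $n_0=n_{2q+1}=\mu\ge1$ and $\sigma=\mu W$. In that case $\sum_{i=1}^{2q}n_i=h-2\mu\le q$, and Lemma 3 gives a YES instance. Conversely, a YES instance gives such a profile with $\mu=1$. Lemma 4 completes the reduction. ∎

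### 3.3 When the network is a theta graph

A *theta graph* consists of three internally disjoint paths with the same two endpoints. A two-sided network with a bypass is one.

On the cycle, the median condition bounded $\sigma$ only from above, and exponentially large prices enforced equality. The bypass supplies the lower bound on $\sigma$, so polynomially bounded prices suffice.

**Theorem 3.** *On theta graphs, it is NP-hard to distinguish $\mathrm{OPT}\le2-\eta$ from $\mathrm{OPT}\ge2$, where $\eta=\Omega(k^{-6})$.*

*Proof.* Let $J=4q+1$ and use the following vertices, with $1\le i\le2q$.

| Vertex | Side | Position | Level |
|---|---|---|---|
| $p$ | upper | $1$ | $0$ |
| $v_i$ | lower | $1+\Lambda w_i$ | $2q+i$ |
| $u_i$ | upper | $1+\Lambda w_i+w_i$ | $2q+i$ |
| $y^-$ | lower | $1+J\Gamma$ | $J$ |
| $z$ | upper, on the bypass | $1+J\Gamma+\Lambda W$ | $J+B$ |
| $y^+$ | lower | $1+J\Gamma+2\Lambda W+W$ | $J+2B$ |

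Each remainder $x_v-\Gamma\ell_v$ is at most $\Lambda(e_i+1)$ or $\Lambda(2E+1)$, so (4) holds. Let $\mathcal J=\{0\}\cup\{2q+1,\dots,J\}$ and
$$\varphi(v)=h\sum_{j\in\mathcal J}(\ell_v-j)_++\mathbf 1[v=z].$$
This price is nondecreasing in position, and its maximum is $\Phi=O(q^4)$. Lemma 4 therefore gives $\eta=\Omega(k^{-6})$.

**Reduction correctness.** Let $X$ be profitable, with $n_z\le h$ customers at $z$. Then
$$0>\langle\varphi(c)\rangle=h\sum_{j\in\mathcal J}D(j)-n_z.$$
Each $j\in\mathcal J$ is the level of $s$ or of a lower vertex, so $D(j)\ge0$ by (5). It follows that $n_z\ge1$ and that $D$ vanishes on $\mathcal J$.

No level lies strictly between $0$ and $2q+1$, so $D$ is affine there. Thus $D$ vanishes on $0,\dots,J$, and (6) gives $\nu_j=0$ for $j<J$. This means that $p$ is empty, and that $u_i$ and $v_i$ hold the same number $n_i$ of customers.

Balance and $D(J)=0$ now read
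$$\nu_J+\nu_{J+B}+\nu_{J+2B}=0,\qquad \nu_{J+B}+2\nu_{J+2B}=0.$$
So $y^-,z,y^+$ hold $\mu,2\mu,\mu$ customers for some integer $\mu\ge1$, and $\sum n_i=h-2\mu\le q$. Put $\sigma=\sum n_iw_i$. By (1), the slacks of $s$ and $z$ are
$$\operatorname{Suf}(0)=\mu W-\sigma,$$
$$\operatorname{Pre}(x_z)+\beta(z)=(-\sigma-\mu\Lambda W)+(\Lambda+1)\sigma=\Lambda(\sigma-\mu W).$$
Both are nonnegative, so $\sigma=\mu W$. Lemma 3 gives a YES instance.

Conversely, a YES instance gives a balanced profile of this form with $\mu=1$ and $\sigma=W$. For this profile $D$ vanishes on $\mathcal J$, so $\langle\varphi(c)\rangle=-2$. The slacks of $s,p,z,y^+$ are zero, and that of $y^-$ is $W$. Those of $v_i$ and $u_i$ are
$$W-\sum_{j\ge i}n_jw_j\ge0\qquad\text{and}\qquad 2(\Lambda+1)w_i-\sum_{j\le i}n_jw_j>0.$$
The profile is profitable, and Lemma 4 completes the reduction. ∎

**Corollary 1.** *Fix a connected graph $H$. If $H$ is not a tree, NETWORK TRANSITION is NP-hard on shape $H$. If $H$ is not a cactus, it has no FPTAS on shape $H$ unless P = NP.*

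*Proof.* In the two cases, $H$ contains a cycle or a theta graph, respectively. Let $G$ be the corresponding hard network, with vertex set $V$ and gap $\eta$. Subdivide every edge of $H$ with $|V|$ new vertices, obtaining $G'$ with vertex set $V'$.

Contract the subdivided cycle or theta graph to $G$. Then repeatedly absorb a remaining vertex into an adjacent class. This gives a surjection $\pi:V'\to V$ with connected fibers, such that every edge of $G$ is the image of an edge of $G'$.

Give edges inside a fiber a small length $\delta>0$. Give every other edge $uv$ the length $d(\pi u,\pi v)$. Projecting and lifting paths shows that the new metric satisfies
$$d(\pi u,\pi v)\le d'(u,v)\le d(\pi u,\pi v)+\delta|V'|.$$
Extend $f$ from the distances of $G$ to a strictly increasing piecewise linear function on $[0,\infty)$. Its Lipschitz constant $C$ can be taken to have polynomial bit length. Choose the new endpoints in $\pi^{-1}(s)$ and $\pi^{-1}(t)$.

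The costs of a step in $G'$ and of its image differ by at most $k(C+1)\delta|V'|$. Routes can be both projected and lifted, so the two optima differ by at most $2k(C+1)\delta|V'|^2$. Choose $\delta$ to make this $\eta/4$. It is then NP-hard to distinguish an optimum of at most $2-3\eta/4$ from one of at least $2-\eta/4$. In the theta case $1/\eta$ is polynomially bounded, so an FPTAS with $\varepsilon=\eta/4$ would distinguish them in polynomial time. ∎

### 3.4 General networks

**Theorem 4.** *For every fixed polynomial $p$ with nonnegative coefficients, it is NP-hard to approximate OPT within a factor $2^{p(n+k)}$ on networks whose graph is $K_{4,n}$.*

*Proof.* Here let $k=q$, $n=2q$, $L=4qW$ and $0<\delta<1$. Put $b_i=qw_i-W$, so that $|b_i|\le L/4$. Join each of $c_1,\dots,c_n$ to the four vertices $s,t,z^+,z^-$. The four edges at $c_i$ have lengths
$$L,\qquad L+\delta,\qquad L+b_i,\qquad L-b_i,$$
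respectively. All lengths lie in $[3L/4,5L/4]$, so shortest paths have at most two edges. Let $f(x)=\delta x/L$ for $x\le L$ and $f(x)=x$ for $x>L$.

**Reduction correctness.** In a YES instance, put one customer at each of $q$ distinct vertices $c_i$ whose weights $w_i$ sum to $W$. Then $S_X(s)=S_X(z^\pm)=qL$, and $S_X(c_i)\ge(q-1)\cdot3L/2\ge qL$ for every $i$. Hence $T_X(t)=T_s(X)=q\delta$, and $\mathrm{OPT}\le4q\delta$.

In a NO instance, we show that every step $a\to X\to t$ with $a\ne t$ costs at least $1$. A customer at $t$ already costs more than $L$, so assume there is none. We have
$$T_X(t)\ge\sum_{c\in X}\Delta(c),\qquad\text{where }\ \Delta(c)=d(t,c)-\tfrac12\big(d(z^+,c)+d(z^-,c)\big).$$
Here $\Delta(c_i)=\delta$, $\Delta(z^\pm)\ge3L/4$, and $\Delta(s)=\delta+(b_n-b_1)/2\ge1$. So we may assume that all customers are at the vertices $c_i$, with $n_i$ of them at $c_i$.

By Lemma 3, $\sum n_ib_i=q(\sum n_iw_i-W)$ is a nonzero integer. One of $S_X(z^\pm)$ is therefore at most $qL-1$, and $T_X(t)\ge1$. Thus $\mathrm{OPT}\ge2$. Taking $\delta<2^{-p(n+k)}/(2q)$, with polynomial bit length, proves the theorem. ∎

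## 4 Approximation Results

By Lemma 1 it suffices to approximate $\omega=\omega(a,b)$ for fixed $a\ne b$. Let $0<\varepsilon\le1$. If $d_{\min}$ is the least positive distance, then
$$\min\{f(d_{\min}),\,k\,d(a,b)\}\le\omega\le k\,d(a,b).$$
Indeed, leaving all customers at $a$ costs $k\,d(a,b)$, and any other profile costs at least $f(d_{\min})$. By trying polynomially many powers of two and keeping the best outcome, we may assume that we know $U$ with $\omega\le U\le2\omega$.

### 4.1 Placing customers on one cycle

The following lemma handles the median conditions on a cycle exactly, even when the lengths are exponentially large.

**Lemma 5.** *Consider a cycle with distinct vertices $o,e$ and a nonnegative integer charge on each vertex. Some of $k$ customers are fixed at $o$ or $e$ and are not charged. The others must be placed on vertices other than $e$, with total charge exactly $N$. Given a rational $\tau\ge0$, call the resulting profile $Y$ feasible if $S_Y(v)-S_Y(o)\ge-\tau$ for all vertices $v$.*

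*In time polynomial in $k$, $N$ and the input length, one can find a feasible profile maximizing $S_Y(e)-S_Y(o)$, or report that none exists.*

*Proof.* View the cycle as a circle of length $2\lambda$, with $o$ at $0$ and $e$ in $(0,\lambda]$. Extend $S_Y$ to all points of the circle. It is concave along each edge, so the feasibility inequalities hold at all vertices exactly when they hold at all points.

Let $0=x_0<\dots<x_r=\lambda$ consist of $\lambda$ and the vertex coordinates modulo $\lambda$. Let $m_i$ count the customers in $[x_i,x_i+\lambda)$. On $(x_{i-1},x_i)$, the slope of $S_Y$ is $k-2m_i$. Put $y_i=(k-2m_i)(x_i-x_{i-1})$. Since $S_Y(x)+S_Y(x+\lambda)=k\lambda$ for every $x$,
$$S_Y(x_i)-S_Y(0)=\sum_{j\le i}y_j,\qquad S_Y(x_i+\lambda)-S_Y(0)=\sum_{j>i}y_j.$$
So feasibility means that all prefix sums and all suffix sums of $(y_i)$ are at least $-\tau$.

Try every value of $m_0$ and build a layered directed graph. A node in layer $i$ records the number of customers in $[0,x_i)$, the number in $[\lambda,\lambda+x_i)$, and their total charge. These data and $m_0$ determine $m_i$. An arc into layer $i$ chooses the numbers of customers at $x_{i-1}$ and $x_{i-1}+\lambda$, subject to the placement rules, and has weight $y_i$. Placements correspond to paths from the source $(0,0,0)$ to the sink $(m_0,k-m_0,N)$.

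The objective is the prefix weight up to the layer with $x_i=e$. Try every node of that layer, deleting the other nodes of the layer. Then repeat the following operation as long as possible:

> Delete a node if, in the current graph, the heaviest path to it from the source or the heaviest path from it to the sink has weight below $-\tau$. A missing path has weight $-\infty$.

By induction, no node of a feasible path is deleted. If any source–sink path survives, take a heaviest one. Each of its prefixes is a heaviest path from the source, and each of its suffixes is a heaviest path to the sink. It is therefore feasible, and it maximizes the objective among feasible paths through the chosen node.

The graph is acyclic and has polynomial size, so the whole procedure runs within the stated time. ∎

### 4.2 Approximation algorithm for cacti

**Theorem 5.** *NETWORK TRANSITION has an FPTAS on cacti.*

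*Proof.* By Lemma 2(b), the network is a chain of blocks $Z_1,\dots,Z_r$. The block $Z_i$ is entered at $o_{i-1}$ and left at $o_i$, where $o_0=b$ and $o_r=a$. Treat a bridge as a cycle of two parallel edges of equal length.

Let $\delta=\varepsilon U/(2(k+1))$, and give each vertex $v$ the charge $\lfloor f(d(a,v))/\delta\rfloor$. For each pair of integers $0\le N,N'\le\lceil U/\delta\rceil$, we look for a profile of total charge $N$ with $T_X(b)\le N'\delta$. The last condition says that
$$S_X(v)-S_X(b)\ge-N'\delta\quad\text{for all }v.\tag{7}$$

We use dynamic programming. A state $(i,j,\gamma)$ represents placements of $j$ customers in $(Z_1\cup\dots\cup Z_i)\setminus\{o_i\}$ with charge $\gamma\le N$. The other customers will be at $o_i$ or beyond it. Their exact locations do not affect $S_X(v)-S_X(b)$ on the first $i$ blocks. Among the placements that satisfy (7) on these blocks, store one maximizing $S_X(o_i)-S_X(b)$. The initial state $(0,0,0)$ has value zero.

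For $v\in Z_{i+1}$,
$$S_X(v)-S_X(b)=\big[S_X(o_i)-S_X(b)\big]+\big[S_Y(v)-S_Y(o_i)\big],$$
where $Y$ is obtained by moving the customers of earlier blocks to $o_i$ and those of later blocks to $o_{i+1}$. Thus the earlier placement affects later constraints only through $j$ and the stored value. A larger stored value is always at least as good.

Each transition from $(i,j,\gamma)$ to $(i+1,j',\gamma')$ is an instance of Lemma 5. It has $j$ customers fixed at $o_i$, $k-j'$ fixed at $o_{i+1}$, charge $\gamma'-\gamma$, and $\tau$ equal to $N'\delta$ plus the stored value. After the last block, the remaining customers stay at $a$ with charge zero. Since $U/\delta=O(k/\varepsilon)$, the running time is polynomial in the input length and $1/\varepsilon$.

Let $X^*$ be optimal. The search succeeds when $N$ is the charge of $X^*$ and $N'=\lceil T_{X^*}(b)/\delta\rceil$. The profile found then costs at most
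$$(N+k)\delta+N'\delta\le\omega+(k+1)\delta\le(1+\varepsilon)\omega.\qquad∎$$

### 4.3 Approximation algorithm for a fixed shape

**Theorem 6.** *On networks of a fixed shape with $m\ge1$ edges, a $(1+\varepsilon)$-approximate transformation path can be found in time $(2k/\varepsilon)^{O(m/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* Splitting at $b$ divides the network into at most $m+1$ paths whose inner vertices have degree two and differ from $b$. On each, an initial segment reaches $b$ by shortest paths through one end, and the remaining vertices do so through the other end. Hence $V$ is covered by at most $2(m+1)$ shortest paths ending at $b$. Assign each customer of an optimal profile $X^*$ to one of these paths that contains it.

Let $\theta_i=(\varepsilon U/k)(1+\varepsilon)^i$ for $0\le i\le I$, where $I$ is least with $\theta_I\ge U$. The *grade* of a customer $c$ is the least $i$ with $f(d(a,c))\le\theta_i$. The thresholds of the customers' grades sum to at most $(1+\varepsilon)T_a(X^*)+\varepsilon U$.

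Fix one path, and let $N_i$ count its customers of grade at least $i$. Their thresholds sum to
$$\theta_0N_0+\sum_{i\ge1}(\theta_i-\theta_{i-1})N_i.\tag{8}$$
Round each $N_i$ up to the set $\{0,N_0\}\cup\{\lfloor(1+\varepsilon)^j\rfloor:j\ge0\}$. The rounded sequence $N_i'$ is nonincreasing, with $N'_0=N_0$ and $N_i\le N_i'\le(1+\varepsilon)N_i$. We can therefore raise grades so that exactly $N_i'$ customers have grade at least $i$. This increases (8) by a factor of at most $1+\varepsilon$.

Now move each customer of new grade $i$ to the vertex of its path that is closest to $b$ among those with $f(d(a,v))\le\theta_i$. Its old vertex qualifies, so it moves only towards $b$. By Lemma 2(a), the resulting step costs at most
$$(1+\varepsilon)\big((1+\varepsilon)T_a(X^*)+\varepsilon U\big)+T_{X^*}(b)\le(1+7\varepsilon)\omega.$$

The new profile is determined by the sequences $N_i'$, so it suffices to enumerate them. Given $N_0$, each sequence has $O(\varepsilon^{-1}\log(2k/\varepsilon))$ terms, drawn from a set of size $O(\varepsilon^{-1}\log 2k)$. There are at most $2^{x+y}$ nonincreasing sequences of length $x$ over $y$ values. This leaves $(2k/\varepsilon)^{O(1/\varepsilon)}$ candidates per path. Evaluate all combinations that define a profile of $k$ customers, and rescale $\varepsilon$. ∎

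## 5 Tractable Cases

**Theorem 7.** *On trees, NETWORK TRANSITION can be solved with $O(k|V|^3)$ arithmetic operations.*

*Proof.* By Lemma 2(b), a step from $a$ to $b$ may be confined to the path $a=v_0,\dots,v_r=b$. Let $N_i$ count the customers on $v_i,\dots,v_r$, and let $d_i=d(v_{i-1},v_i)$. Then $S_X(v_i)-S_X(v_{i-1})=(k-2N_i)d_i$. The factors $k-2N_i$ are nondecreasing, so the step costs
$$\sum_{i=1}^r\Big(\big[f(d(a,v_i))-f(d(a,v_{i-1}))\big]N_i+(k-2N_i)_+\,d_i\Big).$$
Dynamic programming with running minima minimizes this sum over $k\ge N_1\ge\dots\ge N_r\ge0$ in $O(kr)$ operations. Do this for all pairs and apply Lemma 1. ∎

Our lower bounds use the freedom to choose $f$, and they cannot hold for every $f$.

**Proposition 1.** *If $f$ is concave and $k$ is even, then on every network*
$$\omega(a,b)=k\min\{d(a,b),\,f(d(a,b))/2\}.$$
*In this case NETWORK TRANSITION is solvable in polynomial time.*

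*Proof.* Let $\rho=d(a,b)>0$ and $y=\sum_{c\in X}\min\{d(a,c),\rho\}$. Concavity and monotonicity give $T_a(X)\ge yf(\rho)/\rho$. The triangle inequality gives $S_X(b)-S_X(a)\ge k\rho-2y$, so $T_X(b)\ge(k\rho-2y)_+$.

The sum of these two bounds is minimized at $y=0$ or at $y=k\rho/2$. The two values are attained by leaving all customers at $a$, and by moving half of them to $b$. ∎

## 6 Conclusions and Future Work

For arbitrary single-peaked customer payoffs, and assuming P ≠ NP, the exact algorithm for the line extends to the tree shapes and to no others. An FPTAS exists exactly for the cactus shapes. Every fixed shape has a PTAS, while general networks cannot be approximated even within an exponential factor.

Our reductions use exponentially large lengths, so they do not settle the problem on unweighted graphs. The approximability of planar networks of unbounded shape also remains open. A third question is whether the exponent of $k$ in Theorem 6 must depend on $\varepsilon$.
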